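# Constrained Best Arm Identification with Many Constraints and Sharp Stopping Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is often acceptable only if it keeps several costs under control at once. We study fixed-confidence identification of the arm with the largest mean reward among those whose $m$ mean costs lie below given thresholds, allowing reward and costs to be dependent. For $m=1$, Lardy, Katsimerou and Koolen gave an asymptotically optimal algorithm for Gaussian arms with fixed covariance, Gaussian arms with unknown covariance, and arbitrary bounded arms. They asked whether it extends efficiently to several constraints, and whether its stopping threshold can grow like $\ln\ln n$ instead of $\ln n$. We answer both questions. For every $m$ and all three models, we give an asymptotically optimal algorithm that takes polynomial time per round, although computing the characteristic time to high precision is NP-hard for unknown covariance. Its threshold has leading terms $\ln\frac1\delta+\frac{m+2}{2}\ln\ln\frac1\delta+2\ln\ln n$. Neither of the last two coefficients can be lowered in a threshold that is valid for every sampling rule.

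## 1 Introduction

A promotion may have to respect a budget, a return target and a bound on cancellations. A treatment may have to keep each of several side effects rare. Such quantities are measured together with the reward, depend on it in unknown ways, and seldom have a known covariance. One would like to find the best acceptable option from as few measurements as possible.

In constrained best arm identification (CBAI), each pull of an arm reveals one reward and $m$ costs. The learner must name the feasible arm of highest mean reward, or declare that no arm is feasible, with error probability at most $\delta$. Lardy et al. [2025] treat $m=1$. Their main result is that Track-and-Stop (TaS) [Garivier and Kaufmann, 2016] with a generalised likelihood ratio (GLR) stopping rule is $\delta$-correct and asymptotically optimal in three models. They point out two obstacles to going further. For unknown covariance, their transportation cost is a non-convex problem, and their method for it may enumerate exponentially many active sets as $m$ grows. Also, in two of the three models their threshold grows like $\ln n$, while their experiments use an unproven $\ln\ln n$ threshold.

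Several constraints have been studied for sub-Gaussian arms by Katz-Samuels and Scott [2019]. Das et al. [2026] treat mixed policies with known covariance, in polynomial time per round given an oracle for an inner minimisation. Degenne and Serré [2026] attain the optimal first-order rate in every dominated model. That covers the Gaussian models, so there our contribution lies in the running time and the threshold.

For thresholds, Kaufmann and Koolen [2021] obtain iterated logarithms in one-parameter exponential families. Jourdan et al. [2023] treat scalar Gaussians with unknown variance. The invariant martingales of Wang and Ramdas [2025] live in a reduced filtration, so they cannot simply be multiplied across arms when the sampling rule sees the variances.

For bounded arms, the standard thresholds come from portfolio regret bounds and grow like $\ln n$ [Cover and Ordentlich, 1996, Agrawal et al., 2021]. In dimension one, Ram and Ramdas [2026] prove an asymptotic law of the iterated logarithm for the KLinf statistic. The closest finite-time result is that of Agrawal and Ramdas [2026], building on Orabona and Jun [2024]. It is also one-dimensional, and its constants depend on the mean and diverge as the mean approaches $0$ or $1$.

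### 1.1 Contributions

Our main result, Theorem 3.4, strengthens that of Lardy et al. in two ways.

First, it allows any number of constraints, with polynomial time per round. The computational obstacle is real: the characteristic time is NP-hard to compute even for two arms (Theorem 2.2). However, inverse-polynomial accuracy is achievable (Proposition 2.1), and it suffices for exact asymptotic optimality.

Second, it uses a smaller threshold (Theorem 3.2). The leading terms beyond $\ln\frac K\delta$, for $K$ arms, compare as follows.

| Model | Lardy et al., $m=1$ | This paper, any $m$ |
|---|---|---|
| Fixed covariance | $4\ln\ln\frac1\delta+8\ln\ln n$ | $\frac{m+2}2\ln\ln\frac1\delta+2\ln\ln n$ |
| Unknown covariance | $2\ln\ln\frac1\delta+2\ln n$ | the same |
| Bounded | $4\ln n$ | the same |

Both new coefficients are optimal among GLR thresholds valid for all sampling rules (Theorem 3.3). The main tool is a time-uniform deviation inequality for KLinf in any dimension, whose constants do not depend on the distribution (Theorem 3.1). Its fixed covariance case is a classical mixture argument. To our knowledge, the multivariate bounds for the other two models are new.

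## 2 Sample complexity lower bounds

An arm is a distribution $\nu$ on $\mathbb R^{m+1}$, where $m\ge1$. Coordinate $0$ of its mean $\mu(\nu)$ is the reward. The arm is *feasible* if $\mu_k(\nu)\le\gamma_k$ for $k=1,\dots,m$. We consider three models $\mathcal M$.

1. $\mathcal M_{G,\Sigma}$: Gaussians with a fixed covariance $\Sigma\succ0$.
2. $\mathcal M_G$: Gaussians with any positive definite covariance.
3. $\mathcal M_B$: all distributions on the unit cube, with $\gamma\in(0,1)^m$.

For a bandit $\boldsymbol\nu\in\mathcal M^K$, the answer $i^*(\boldsymbol\nu)$ is the feasible arm of highest mean reward, or $\texttt{None}$ if no arm is feasible. A strategy is *$\delta$-correct* if, on every bandit with a unique answer, it stops with a wrong answer with probability at most $\delta$.

The alternatives to an answer are described by closed sets of means:
$$
\begin{aligned}
\neg i&=\{\boldsymbol\lambda:\lambda_{i,k}\ge\gamma_k\text{ for some }k\ge1\}\cup\bigcup_{j\ne i}\{\boldsymbol\lambda:\lambda_j\text{ feasible},\ \lambda_{j,0}\ge\lambda_{i,0}\},\\
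\neg\texttt{None}&=\bigcup_j\{\boldsymbol\lambda:\lambda_j\text{ feasible}\}.
\end{aligned}\tag{1}
$$
For an answer $a$ and weights $w\in[0,\infty)^K$, put
$$
D_a(\boldsymbol\nu,w)=\inf_{\boldsymbol\nu':\,\mu(\boldsymbol\nu')\in\neg a}\ \sum_jw_j\operatorname{KL}(\nu_j\|\nu_j'),
\qquad T^*(\boldsymbol\nu)^{-1}=\max_{w\in\triangle_K}D_{i^*(\boldsymbol\nu)}(\boldsymbol\nu,w).
$$
The infimum is over $\boldsymbol\nu'\in\mathcal M^K$ with finite divergences. As a function of $w$, $D_a$ is finite, nondecreasing, homogeneous and superadditive.

**Theorem 2.1** (Garivier and Kaufmann [2016])**.** *For $\delta<1/2$, every $\delta$-correct strategy satisfies $\mathbb E_{\boldsymbol\nu}[\tau_\delta]\ge T^*(\boldsymbol\nu)\operatorname{kl}(\delta,1-\delta)$, where $\operatorname{kl}$ is the Bernoulli divergence.*

Using closed sets does not affect this bound. Ties can be broken in the required direction at arbitrarily small cost, by shifting Gaussian means or by mixing bounded arms with point masses of small weight.

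### 2.1 The transportation cost interface

Following Lardy et al., we split $D_a$ along (1). Let $c_{\rm in}(\nu)$ be the least divergence needed to make an arm feasible, and $c_{\rm out}(\nu)$ the least needed to make some cost at least its threshold. Let $c_1(\nu_i,\nu_j;u,v)$ be the least divergence, with weights $u$ and $v$, needed to make arm $j$ feasible and at least as rewarding as arm $i$. Then
$$
D_i=\min\Big\{w_ic_{\rm out}(\nu_i),\ \min_{j\ne i}c_1(\nu_i,\nu_j;w_i,w_j)\Big\},\qquad D_{\texttt{None}}=\min_jw_jc_{\rm in}(\nu_j).\tag{2}
$$

Write $\operatorname{KLinf}(\nu,\lambda)=\inf\{\operatorname{KL}(\nu\|\nu'):\nu'\in\mathcal M,\ \mu(\nu')=\lambda\}$. For $\nu=\mathcal N(\mu,\Sigma)$, this is $\frac12\|\mu-\lambda\|_{\Sigma^{-1}}^2$ in $\mathcal M_{G,\Sigma}$. In $\mathcal M_G$ the optimal covariance is $\Sigma+(\mu-\lambda)(\mu-\lambda)^\top$, which gives
$$
\operatorname{KLinf}(\nu,\lambda)=\ell\big(\|\mu-\lambda\|^2_{\Sigma^{-1}}\big),\qquad \ell(y)=\tfrac12\ln(1+y).\tag{3}
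$$

### 2.2 Implementing the interface for many constraints

For one constraint, Lardy et al. find $c_1$ in $\mathcal M_G$ by solving a few cubics, and then find $T^*$ by bisection. Unless $\mathrm P=\mathrm{NP}$, no method achieves such precision efficiently for general $m$.

**Theorem 2.2.** *Consider $\mathcal M_G$ with $K=2$ and with $m$ part of the input. Given rational means, covariances and thresholds, and an integer $b$ in unary, it is NP-hard to compute $1/T^*(\boldsymbol\nu)$ to within $2^{-b}$. The same holds for $c_1$.*

An algorithm needs much less precision than this. Below, running times refer to rational input, and bounded arms are given as distributions of finite support.

**Proposition 2.1.** *In each model, given $\boldsymbol\nu$, an answer $a$ and $\varepsilon\in(0,1]$, one can compute the following in time polynomial in the input length and $1/\varepsilon$:*

1. *the value $D_a(\boldsymbol\nu,w)$ to within $\varepsilon$, for any given $w\ge0$ with $\sum_jw_j\le1$;*
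2. *weights $w\in\triangle_K$ with $D_a(\boldsymbol\nu,w)\ge(1-\varepsilon)\max_{w'\in\triangle_K}D_a(\boldsymbol\nu,w')-2\varepsilon$.*

## 3 Asymptotically Optimal Algorithm

Let $N_j(n)$ count the pulls of arm $j$ in the first $n$ rounds. The proofs for this section are in Appendix B.

**Estimates.** In $\mathcal M_B$ we estimate an arm by its empirical distribution. In the Gaussian models we use the maximum likelihood Gaussian. The following inequality concerns a single arm, in any dimension.

**Theorem 3.1.** *Let $\nu$ belong to one of the three models in dimension $d\ge1$, and let $\hat\nu_n$ be its estimate from $n$ i.i.d. samples. Take $n_0\ge22d$ for $\mathcal M_G$ and $n_0=0$ otherwise. Put*
$$
S_n=(n-n_0)\operatorname{KLinf}(\hat\nu_n,\mu(\nu)),\qquad g(n)=\ln(4+\log_2n)+2\ln\ln(4+\log_2n).
$$
*There is a nonnegative supermartingale $M$ in the filtration of the samples, with $M_0\le1$, such that almost surely, for all $n\ge\max\{1,2n_0\}$,*
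$$
\ln M_n\ \ge\ S_n-\tfrac d2\ln(3+S_n)-2\ln\ln(3+S_n)-g(n)-d(15+\ln d).
$$

Note that $g(n)\sim\ln\ln n$. The supermartingale depends on $\nu$, which is harmless because it appears only in the analysis. This freedom lets us adapt it to the local geometry of $\nu$ and obtain a bound free of $\nu$.

**Stopping and recommendation rule.** From now on, $n_0=22(m+1)$ for $\mathcal M_G$ and $n_0=0$ otherwise. Round $n$ is *ready* if $N_j(n)\ge\max\{1,2n_0\}$ for every $j$. In a ready round, let $\hat\imath_n$ be a best answer for the estimated bandit $\hat{\boldsymbol\nu}(n)$, and define the GLR statistic
$$
\Lambda_n=D_{\hat\imath_n}\big(\hat{\boldsymbol\nu}(n),\,(N_j(n)-n_0)_j\big).
$$
Lardy et al. make a similar correction of the counts in their Appendix B.1. Using Proposition 2.1, compute $\tilde\Lambda_n\in[\Lambda_n-1,\Lambda_n]$. We stop at the first ready round with $\tilde\Lambda_n\ge\beta(\delta,n)$ and recommend $\hat\imath_n$.

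**Theorem 3.2.** *In all three models and under every sampling rule, the recommendation is $\delta$-correct for*
$$
\begin{aligned}
\beta(\delta,n)&=x+\tfrac{m+2}2\ln(2x)+4\ln\ln(2x),\\
x&=\ln\tfrac K\delta+2g(n)+(m+2)\big(15+\ln(m+2)\big).
\end{aligned}\tag{4}
$$

In particular, for every $\varepsilon>0$, $\delta\le1/3$ and $n\ge3$,
$$
\beta(\delta,n)\le\ln\tfrac1\delta+\big(\tfrac{m+2}2+\varepsilon\big)\ln\ln\tfrac1\delta+(2+\varepsilon)\ln\ln n+C(K,m,\varepsilon).
$$
The next result matches both coefficients.

**Theorem 3.3.** *Fix $m\ge1$, $K=2$, $\gamma=(\frac12,\dots,\frac12)$ and any of the three models, with $\Sigma=I/64$ in the first. Suppose that stopping when $\Lambda_n\ge\beta'(\delta,n)$ is $\delta$-correct for every sampling rule and every $\delta<1/2$. Then*

*(a) $\displaystyle\limsup_{n\to\infty}\beta'(\delta,n)/\ln\ln n\ge2$ for every $\delta<1/2$;*

*(b) $\displaystyle\max_{n\le\ln^5(1/\delta)}\beta'(\delta,n)\ge\ln\tfrac1\delta+\tfrac{m+2}2\ln\ln\tfrac1\delta-O(1)$ as $\delta\to0$.*

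**TaS.** If round $n-1$ is ready, let $w_n$ be the weights of Proposition 2.1 for $\hat{\boldsymbol\nu}(n-1)$, the answer $\hat\imath_{n-1}$ and $\varepsilon=1/n$. Otherwise let $w_n$ be uniform. Put $\tilde w_{n,j}=(1-n^{-1/2})w_{n,j}+n^{-1/2}/K$, and pull an arm minimising $N_j(n-1)-\sum_{s\le n}\tilde w_{s,j}$.

**Theorem 3.4** (Main theorem)**.** *For every $m\ge1$ and each of the three models, TaS with threshold (4) is $\delta$-correct. On every bandit with a unique answer and $T^*(\boldsymbol\nu)<\infty$,*
$$
\lim_{\delta\to0}\frac{\mathbb E_{\boldsymbol\nu}[\tau_\delta]}{\ln(1/\delta)}=T^*(\boldsymbol\nu).
$$
*On rational data, round $n$ takes time polynomial in $K$, $m$, $n$ and the bit length of the data.*

The statistical claims use only the accuracy guarantees of Proposition 2.1, so they hold for real-valued data with any routine meeting those guarantees.

## 4 Discussion

Several dependent constraints can be handled in polynomial time, with the optimal leading constant and an iterated-logarithm threshold. We close with two limitations.

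**Is the stylized threshold valid?** By Theorem 3.3, the commonly used threshold $\ln\frac1\delta+\ln\ln n$ is not valid for all sampling rules, in any of the three models. The lower bounds use specially designed sampling rules. They leave open the smallest valid threshold for TaS itself.

**Are the constants practical?** They are not optimised, and we report no simulations. For $m=1$ the additive constant in $x$ is about $48$, so the thresholds of Lardy et al. remain smaller at moderate $n$ and $\delta$. One can run two valid stopping rules at level $\delta/2$ and stop when either does.

## A Proofs for Section 2

Auxiliary notation is local to each proof, and $|\cdot|$ is the Euclidean norm.

### A.1 Proof of Theorem 2.2

We reduce from not-all-equal 3-SAT, which is NP-complete [Schaefer, 1978]. The question is whether some assignment gives each three-literal clause both a true and a false literal. Let there be $p$ variables, with $p$ large. All $O(\cdot)$ constants are absolute.

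**A polytope above a parabola.** This step adapts a construction of Matsui [1996]. Let $\xi$ consist of variables $x_k$ for $k\le p$ and $y_{kl}$ for $k<l$. Define a polytope $P$ by the following constraints:

- all variables lie in $[0,1]$;
- $y_{kl}\ge x_k+x_l-1$;
- the literals of each clause, read as $x_k$ or $1-x_k$, sum to a number in $[1,2]$.

Write these as affine inequalities $A_r(\xi)\le0$. At the point $\xi^\circ=(\frac12,\dots,\frac12)$, every $A_r$ equals $-\frac12$. With $\omega_k=4^{-k}$ and $\Omega=\sum_k\omega_k$, define the affine functions
$$
t=\sum_k\omega_kx_k-\frac\Omega2,\qquad s=\sum_k\omega_k^2x_k+2\sum_{k<l}\omega_k\omega_ly_{kl}-\Omega\sum_k\omega_kx_k+\frac{\Omega^2}4.
$$
On $P$,
$$
y_{kl}-x_kx_l\ge-\min\{x_kx_l,(1-x_k)(1-x_l)\}\ge-x_k(1-x_k).
$$
Since $\sum_{l>k}\omega_l\le\omega_k/3$, it follows that
$$
s-t^2=\sum_k\omega_k^2x_k(1-x_k)+2\sum_{k<l}\omega_k\omega_l(y_{kl}-x_kx_l)\ge\tfrac13\sum_k\omega_k^2x_k(1-x_k).
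$$
If no $x_k$ lies in $[\frac13,\frac23]$, rounding gives a satisfying assignment. So for an unsatisfiable formula, $s-t^2\ge16^{-p-1}$ throughout $P$. A satisfying assignment, with $y_{kl}=x_kx_l$, gives a point of $P$ with $s=t^2$. Its complement gives another such point, with the opposite value of $t$.

**The bandit.** Let $\kappa=32^{-p}$ and $\gamma=0$. For a standard Gaussian vector $z=(z_0,z',z'')$, put $\xi=z'/\kappa^2$. Arm 2 is the law of
$$
\lambda(z)=\Big(-\kappa t(\xi),\quad 2-\kappa t(\xi)+\tfrac3{10}\kappa^2s(\xi)-z_0,\quad\big(A_r(\xi)-\kappa z_r''\big)_r\Big).
$$
The reward is nonconstant, and each cost has a coordinate of $z$ to itself. So the covariance is positive definite. The Mahalanobis distance of a vector $\lambda$ from the mean is $\min\{|z|:\lambda(z)=\lambda\}$.

Arm 1 is $\mathcal N((2,-10,\dots,-10),I)$. The instance has polynomial size. Its answer is $1$, because the first cost of arm 2 has positive mean. With $\phi(y)=\ln(1+y^2)$, formula (3) gives $2c_{\rm out}(\nu_1)=\ln101$ and
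$$
2c_1(\nu_1,\nu_2;u,v)=\min_{z:\ \lambda(z)\text{ feasible}}u\,\phi\big((2+\kappa t)_+\big)+v\,\phi(|z|).
$$
Since $\phi'(2)=4/5$ and $\phi''(2)=-6/25$, for bounded $s$ and $t$ we have
$$
\phi(2+\kappa t)+\phi\big(2-\kappa t+\tfrac3{10}\kappa^2s\big)=\ln25+\tfrac6{25}\kappa^2(s-t^2)+O(\kappa^3).\tag{5}
$$

**Unsatisfiable formulas.** Take $u=v=\frac12$ and any $z$ with $\lambda(z)$ feasible. If $|z|\ge6$, then $\phi(|z|)\ge\ln37$. Otherwise $A_r(\xi)\le6\kappa$ for all $r$, so $(1-12\kappa)\xi+12\kappa\xi^\circ\in P$. Passing to this point changes $s$ and $t$ by $O(\kappa)$. Hence $s$ and $t$ are bounded, and $s-t^2\ge16^{-p-1}-O(\kappa)$. Also $|z|\ge z_0\ge2-\kappa t+\frac3{10}\kappa^2s$. By (5),
$$
4/T^*\ge\ln25+\big(\tfrac3{200}2^p-O(1)\big)\kappa^3.
$$

**Satisfiable formulas.** Take $\xi$ from a satisfying assignment, $z''=0$ and $z_0=2-\kappa t+\frac3{10}\kappa^2t^2$. Then $\lambda(z)$ is feasible and $|z'|^2\le\kappa^3$, so $\phi(|z|)=\phi(z_0)+O(\kappa^3)$.

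The difference $\phi(2+\kappa t)-\phi(z_0)$ has the sign of $t$. Given $(u,v)\in\triangle_2$, choose the assignment or its complement so that $(u-v)t\le0$. The weighted average of the two terms is then at most their plain average. By (5), $4/T^*\le\ln25+O(\kappa^3)$.

For large $p$, accuracy $\kappa^3=2^{-15p}$ separates the two cases. The same two bounds hold for $4c_1(\nu_1,\nu_2;\frac12,\frac12)$. ∎

### A.2 Proof of Proposition 2.1

For part 1 it suffices, by (2), to approximate the three costs. Rational convex quadratic programs can be solved exactly in polynomial time [Kozlov et al., 1980]. This handles all costs in $\mathcal M_{G,\Sigma}$. By (3), it also handles $c_{\rm in}$ and $c_{\rm out}$ in $\mathcal M_G$. For $c_{\rm out}$ we solve one program per constraint.

**Unknown covariance.** Here
$$
\begin{aligned}
c_1&=\min_{y\ge0}\ u\,\ell(y^2/\Sigma_{i,00})+v\,\ell(q(y)),\\
q(y)&=\min\big\{\|\lambda-\mu_j\|^2_{\Sigma_j^{-1}}:\lambda\text{ feasible},\ \lambda_0\ge\mu_{i,0}-y\big\}.
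\end{aligned}
$$
Each $q(y)$ is a convex quadratic program. The function $q$ is nonincreasing. It is constant beyond $\bar y=(\mu_{i,0}-\lambda^\circ_0)_+$, where $\lambda^\circ$ solves the program without the reward constraint. This $\bar y$ has polynomial bit length.

Evaluate the objective at $0$ and at the points $\varepsilon\min\{1,\Sigma_{i,00}\}(1+\varepsilon)^k$, $k\ge0$, until $\bar y$ is passed. There are polynomially many such points. Rounding $y$ up to this grid does not increase the second term. It increases the first by at most $u\varepsilon$, because $\ell(\varepsilon^2)\le\varepsilon$ and $\ell((1+\varepsilon)^2z)\le\ell(z)+\varepsilon$.

**Bounded arms.** Let $\underline\gamma=\min_k\min\{\gamma_k,1-\gamma_k\}$. We use the following fact here and in B.4.

*Repair step.* Suppose the means of $\boldsymbol\nu'$ are within $\eta\le\underline\gamma/4$, coordinatewise, of one of the sets in the unions (1). Mix arm $j$ with the point mass at $(1,0,\dots,0)$, and arm $i$ with the point mass at $(0,1,\dots,1)$, giving each point mass weight $2\eta/\underline\gamma$. The new means lie in that set. Each divergence $\operatorname{KL}(\cdot\|\nu'_k)$ grows by at most $-\ln(1-2\eta/\underline\gamma)\le4\eta/\underline\gamma$.

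For an arm $\sum_sq_s\delta_{x_s}$, describe an alternative by its masses $p_s$ at the points $x_s$ and by the first moment $y$ of its remaining mass. The constraints are $p_s\ge0$ and $0\le y_k\le1-\sum_sp_s$. The mean is $\sum_sp_sx_s+y$, and the objective is $\sum_sq_s\ln(q_s/p_s)$.

Mixing an alternative with the original arm, with weight $\eta$, does not increase its divergence. After the repair step we may therefore require $p_s\ge\eta q_s/2$, at a loss of at most $4\eta/\underline\gamma$. Take $\eta=\varepsilon\underline\gamma/8$. On $[\eta q_s/2,1]$, the function $-\ln$ is within $\varepsilon/2$ of a maximum of polynomially many rational affine functions, obtained from tangents on a geometric grid. What remains is a linear program.

**Weights.** Let $J=\lceil K/\varepsilon\rceil$. Tabulate the terms of (2) to accuracy $\varepsilon$ for all weights in $\{0,1/J,\dots,1\}$. The tabulated minimum can be maximised exactly over grid vectors of total weight at most one. Indeed, for each value of $w_i$ and each tabulated level, give every other arm the least weight that reaches this level, and check the $c_{\rm out}$ term and the total. The answer $\texttt{None}$ is treated in the same way, with no distinguished arm.

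If $w^*$ is optimal, rounding $(1-\varepsilon)w^*$ up gives an admissible grid vector. Monotonicity and homogeneity give the stated guarantee, and unused weight can be assigned arbitrarily. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1 (Deviation inequality)

Put $U_n=n\operatorname{KLinf}(\hat\nu_n,\mu(\nu))$. A *test supermartingale* is a nonnegative supermartingale starting at or below one.

**Lemma B.1.** *For all integers $N\ge1$ and $s\ge2$, there is a test supermartingale $M^{N,s}$ such that*
$$
\ln M_n^{N,s}\ge S_n-\tfrac d2\ln s-d(12+\ln d)
$$
*whenever $n\ge2n_0$, $N\le n<2N$ and $s/2\le1+U_n<s$.*

The theorem follows by the usual mixture over scales [Robbins, 1970, Howard et al., 2021]. Set
$$
M=\sum_{i\ge0}\sum_{j\ge1}\frac{M^{2^i,2^j}}{(i+4)\ln^2(i+4)\,j(j+1)}.
$$
The weights sum to at most $1/\ln3<1$. For $n\ge2n_0$ we have $U_n\le2S_n$. So the term to which the lemma applies has $i\le\log_2n$ and $2^j\le4(1+S_n)$, and hence $j+1\le3\ln(3+S_n)$. Keeping only this term and using $d\ln2+2\ln3\le3d$ proves the theorem.

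It remains to prove the lemma in each model. Write $\psi(y)=y-\ln(1+y)$.

#### B.1.1 Gaussian, fixed covariance

By an affine change of variables, assume $X_i\sim\mathcal N(0,I)$. Mix the likelihood ratios over the mean with prior $\mathcal N(0,(s/N)I)$. With $t=ns/N\in[s,2s]$, the logarithm of this martingale is
$$
\frac{t}{1+t}U_n-\frac d2\ln(1+t)\ge U_n-1-\frac d2\ln(3s).\qquad∎
$$

#### B.1.2 Gaussian, unknown covariance

The statistic is affine invariant, so again assume $X_i\sim\mathcal N(0,I)$. Let $u=U_n/n\le s/N$.

**A dual form.** For $\sigma>0$ and $b\in\mathbb R^d$, let
$$
F_n(\sigma,b)=n\ln\sigma+\frac n2-\frac12\sum_{i\le n}(\sigma-b^\top X_i)^2.
$$
Let $\hat\mu$ be the sample mean and $V=\frac1n\sum_iX_iX_i^\top$. Least squares, the Sherman–Morrison formula and (3) give
$$
\min_a\frac1n\sum_i(1-a^\top X_i)^2=1-\hat\mu^\top V^{-1}\hat\mu=e^{-2u}.
$$
Hence $\max F_n=U_n$, attained at $\hat\sigma=e^u$ and $\hat b=e^uV^{-1}\hat\mu$. Moreover,
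$$
\hat b^\top V\hat b=e^{2u}-1.\tag{6}
$$
With $z=\sigma/\sqrt{1+|b|^2}$, a Gaussian integral gives
$$
\varphi(\sigma,b):=\mathbb E\,e^{F_1(\sigma,b)}=ze^{(1-z^2)/2}\le e^{-(z-1)^2/2}.\tag{7}
$$

**The martingales.** Put $E=e^{s/N}$, $H=\sqrt{4dE}$, $\rho=e^2E$ and $Q_n=\sum_{i\le n}|X_i|^2$. Recall that a subset of a ball of radius $R$ contains an $\epsilon$-net of itself of size at most $(1+2R/\epsilon)^d$. We use three groups of nonnegative martingales.

1. The single martingale $2^{-nd/2}e^{Q_n/4}$.
2. The martingales $(1+\rho^2)^{n/2}\exp(-\frac12\sum_i(b^\top X_i)^2)$, for $b$ in a $(1/H)$-net of the sphere of radius $\rho$. There are at most $(3\rho H)^d$ of them.
3. The martingales $\varphi(\sigma,b)^{N-n}e^{F_n(\sigma,b)}$. Here $\sigma$ is a positive multiple of $N^{-1/2}$, and $b$ lies in a $1/(H\sqrt N)$-net of the ball of radius $R=\rho E\sqrt{2s/N}\le\rho E^2$. This net has at most $(3\rho EH\sqrt s)^d$ points.

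For fixed $b$, (7) and comparison with a Gaussian integral give
$$
\sum_\sigma\varphi(\sigma,b)^N\le1+\sqrt{2\pi(1+|b|^2)}\le3\rho E^2.
$$
So the initial values of all the martingales sum to at most $W=4\rho E^2(3\rho EH\sqrt s)^d$. Let $M^{N,s}$ be their sum divided by $W$.

**One of them is at least $e^{U_n-4}$.** Since $U_n<s$, we may assume that all martingales in groups 1 and 2 are below $e^s$ at time $n$. Group 1 then gives $Q_n\le4s+3Nd\le NH^2$.

Suppose that $b^\top Vb\le1$ for some $b$ with $|b|=\rho$. The nearest net point $b'$ satisfies $\sqrt{b'^\top Vb'}\le1+\sqrt{Q_n/n}/H\le2$. Its martingale is then at least $\rho^ne^{-2n}=E^n\ge e^s$, which we excluded. Thus $V\succeq\rho^{-2}I$. By (6), $|\hat b|^2\le2\rho^2ue^{2u}\le R^2$.

Round $\hat\sigma$ up and round $\hat b$ to the net, obtaining $(\sigma,b)=(\hat\sigma+\Delta\sigma,\hat b+\Delta b)$ from group 3. The gradient of $F_n$ vanishes at its maximiser, and $\hat\sigma\ge1$. Therefore
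$$
\begin{aligned}
U_n-F_n(\sigma,b)&=n\psi(\Delta\sigma/\hat\sigma)+\tfrac12\sum_i(\Delta\sigma-\Delta b^\top X_i)^2\\
&\le\tfrac32n(\Delta\sigma)^2+|\Delta b|^2Q_n\le4.
\end{aligned}
$$
As $\varphi^{N-n}\ge1$, the claim follows.

Finally, $s/N\le4u+4/n$ and $n\ge44d$, so
$$
\begin{aligned}
4+\ln W&\le7.4+3.8d+\tfrac d2\ln(ds)+5.5\,ds/N\\
&\le\tfrac d2\ln s+d(12+\ln d)+22du.
\end{aligned}
$$
Since $U_n-22du\ge S_n$, the lemma follows. ∎

#### B.1.3 Bounded distributions

We localise in Hellinger distance, as in the analysis of maximum likelihood over convex classes [van de Geer, 1993]. We then discretise the local set. The square-root grid below plays the role of the Dirichlet$(\frac12)$ prior of Cover and Ordentlich [1996].

**Reduction to portfolios.** A coordinate with mean $0$ or $1$ is almost surely constant and can be dropped. If none remains, $U_n=0$ and there is nothing to prove. So let $\mu\in(0,1)^d$. The duality of Honda and Takemura [2010] reads
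$$
U_n=\max_{a\in\mathcal R}\sum_i\ln\big(1+a^\top(X_i-\mu)\big),\qquad
\mathcal R=\Big\{a:\sum_k\big[a_k^+\mu_k+a_k^-(1-\mu_k)\big]\le1\Big\}.
$$
Here is a check in dimension $d$. The inequality $\ge$ is the Donsker–Varadhan inequality. For $\le$, take a maximiser $a$ and put $\pi_i=1/(n(1+a^\top(X_i-\mu)))$, $v=\sum_i\pi_i(X_i-\mu)$ and $q=1-\sum_i\pi_i=a^\top v$. Optimality gives $a'^\top v\le q$ for all $a'\in\mathcal R$. Hence $q\ge0$ and $-q(1-\mu_k)\le v_k\le q\mu_k$. Placing mass $\pi_i$ at $X_i$ and, if $q>0$, mass $q$ at $\mu-v/q$ gives a distribution on the cube with mean $\mu$ that attains the bound.

In each orthant, $\mathcal R$ is a simplex. So $U_n$ is the maximum, over the $2^d$ choices
$$
Z_0=1,\qquad Z_k(x)\in\Big\{\frac{x_k}{\mu_k},\frac{1-x_k}{1-\mu_k}\Big\}\quad(1\le k\le d),
$$
and over $b\in\triangle_p$ with $p=d+1$, of
$$
L_n(b)=\sum_{i\le n}\ln f_b(X_i),\qquad f_b=\sum_kb_kZ_k.
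$$
We construct supermartingales separately for each choice. Note that $\mathbb Ef_b=1$, and that $f_{e_0}=1$ at the vertex $e_0$.

**Localisation.** The function $h(b)=1-\mathbb E\sqrt{f_b}=\frac12\mathbb E(\sqrt{f_b}-1)^2$ is convex and continuous, and $h(e_0)=0$. Put $r=2s/N$ and $B=\{b\in\triangle_p:h(b)\le r\}$. The set $B$ is compact and convex, and it spans $\mathbb R^p$.

Choose $v_1,\dots,v_p\in B$ maximising $|\det(v_1,\dots,v_p)|$. This is a barycentric spanner [Awerbuch and Kleinberg, 2008]: by Cramer's rule, every $b\in B$ can be written
$$
b=\sum_lt_l(b)v_l,\qquad |t_l(b)|\le1,\qquad\sum_lt_l(b)=1.
$$
In particular $b_k\le\bar b_k:=\sum_lv_{l,k}$, and $\bar b_k>0$. Put $u_l=(e_0+v_l)/2\in B$.

**Discretisation.** Let $J=\lceil38p\sqrt s\rceil\le78d\sqrt s$. Label each $b\in B$ by
$$
\big(\lceil Jt_l(b)\rceil\big)_l,\qquad\Big(\big\lceil J\sqrt{b_k/\bar b_k}\big\rceil\Big)_k,\qquad\mathbf 1\{h(b)=r\}.
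$$
The first two parts are determined by the truth values of $3pJ\le6dJ$ affine inequalities in a $d$-dimensional affine space. Any $H\ge d$ such inequalities realise at most $\sum_{i\le d}\binom Hi\le(eH/d)^d$ patterns. So at most $2(6eJ)^d$ labels occur. Fix one representative for each.

**The supermartingales.** Take

- $\exp(L_n(b))$ for each representative with $h(b)<r$;
- $\exp(L_n(b)/2+nr)$ for each representative with $h(b)=r$;
- $\exp(-L_n(u_l)-2nr)$ for $l=1,\dots,p$.

These are test supermartingales. For the second kind, use $\mathbb E\sqrt{f_b}=1-r$. For the third, the bound
$$
\frac2{1+f}=1-\frac{f-1}2+\frac{(f-1)^2}{2(1+f)}\le1-\frac{f-1}2+(\sqrt f-1)^2
$$
with $f=f_{v_l}$ gives $\mathbb E[1/f_{u_l}]\le1+2r$.

Over all $2^d$ choices there are at most $3(12eJ)^d\le3(2545d\sqrt s)^d$ supermartingales. Let $M^{N,s}$ be their average. Since $1+\ln3+\ln2545<12$, it suffices to show that one of them is at least $e^{U_n-1}$.

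Fix the choice that attains $U_n$. We may assume that its supermartingales of the third kind are below $e^s$. As $2s\le nr\le4s$, this gives $L_n(u_l)\ge-9s$.

**Curvature at the maximiser.** Let $a$ maximise $L_n$ over $B$, so that $0\le L_n(a)\le U_n<s$. Define the affine functions
$$
\rho_i(b)=\frac{f_b(X_i)}{f_a(X_i)}-1,\qquad G(b)=-\sum_i\rho_i(b).
$$
They vanish at $a$. First-order optimality gives $G\ge0$ on $B$, and
$$
L_n(a)-L_n(b)=G(b)+\sum_i\psi(\rho_i(b)).\tag{8}
$$
At $b\in\{e_0,u_1,\dots,u_p\}$ the left side is at most $10s$, and hence so is each of the two terms on the right. Let
$$
R_i=\frac1{3p}\sum_l\big(2|\rho_i(u_l)|+|\rho_i(e_0)|\big).
$$
The function $\psi$ is convex, and $\psi(y)\ge\psi(|y|)\ge\frac14\min\{|y|,y^2\}$. By Jensen's inequality and $v_l=2u_l-e_0$,
$$
\sum_i\min\{R_i,R_i^2\}\le40s,\qquad\sum_l|\rho_i(v_l)|\le3pR_i,\qquad0\le G(v_l)\le20s.\tag{9}
$$

**The cost of rounding.** Let $a'$ be the representative with the label of $a$, and put $z_i=\sqrt{1+\rho_i(a')}-1$. The first part of the label gives $|t_l(a')-t_l(a)|\le1/J$. By (9),
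$$
|z_i|\le|\rho_i(a')|\le3pR_i/J,\qquad G(a')\le20ps/J\le s.\tag{10}
$$
Let $c_{ik}=Z_k(X_i)/f_a(X_i)\ge0$. The triangle inequality in the Euclidean norm with weights $c_{ik}$, together with the second part of the label, gives
$$
z_i^2\le\sum_kc_{ik}\big(\sqrt{a_k'}-\sqrt{a_k}\big)^2\le\frac{\sum_kc_{ik}\bar b_k}{J^2}=\frac{\sum_l(1+\rho_i(v_l))}{J^2}\le\frac{p(1+3R_i)}{J^2}.\tag{11}
$$
Use (10) when $R_i\le1$ and (11) otherwise. This yields
$$
\sum_iz_i^2\le\frac{9p^2}{J^2}\sum_i\min\{R_i,R_i^2\}\le\frac{360}{38^2}<\frac14.
$$
For $|z_i|\le\frac12$ we have $\psi(\rho_i(a'))=z_i^2+2\psi(z_i)\le3z_i^2$. So (8) gives
$$
L_n(a')\ge L_n(a)-G(a')-1.
$$

If $h(a)=r$, then $h(a')=r$ and $L_n(a')\ge-2s$. The supermartingale of $a'$ is at least $e^{-s+2s}\ge e^{U_n}$.

If $h(a)<r$, then $a$ is a local maximiser of the concave function $L_n$ on the simplex, so $L_n(a)=U_n$. The second part of the label shows that $a$ and $a'$ have the same zero coordinates. Thus $a\pm\epsilon(a'-a)\in B$ for small $\epsilon$, which forces $G(a')=0$. The supermartingale of $a'$ is at least $e^{U_n-1}$. ∎

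### B.2 Proof of Theorem 3.2 (Thresholds)

We multiply supermartingales across arms, as Kaufmann and Koolen [2021] do. Fix one of the $K$ wrong answers $a$, and consider a ready round with $\hat\imath_n=a$. We bound $\Lambda_n$ by exhibiting an alternative.

- If $a$ is an infeasible arm, move its estimate to its true mean.
- If $a=\texttt{None}$, move the estimate of $i^*$ to its true mean.
- If $a$ is a feasible arm, move the estimate of $i^*$ to its true mean. Also move the reward marginal of arm $a$ to its true mean, keeping the conditional law of the costs given the reward. This stays in the model and costs the one-dimensional KLinf of that marginal.

In every case $\Lambda_n\le Z:=S+S'$. Here $S$ is the statistic of Theorem 3.1 for one fixed arm in dimension $m+1$. The term $S'$ is either zero or the statistic for a different fixed arm in dimension one.

Let $\Pi_n$ be the product of the corresponding supermartingales, evaluated at the current counts. Each pull updates at most one factor, using a fresh sample. So $\Pi$ is a test supermartingale under any sampling rule. With $p=m+2$,
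$$
\begin{aligned}
\ln\Pi_n&\ge\Phi(Z)-2g(n)-p(15+\ln p),\\
\Phi(z)&=z-\tfrac p2\ln(3+z)-4\ln\ln(3+z).
\end{aligned}
$$
In (4), $x/p\ge15+\ln p\ge16$ and $x\ge48$. Hence
$$
\tfrac p2\ln(2x)=\tfrac p2\big(\ln p+\ln(2x/p)\big)\le\tfrac58x,\qquad3+4\ln\ln(2x)\le\tfrac38x.
$$
It follows that $3+\beta\le2x$, and so $\Phi(\beta)\ge x$. The function $\Phi$ is increasing on $[x,\infty)$. Stopping with answer $a$ therefore forces $\Pi_n\ge K/\delta$. By Ville's inequality, this has probability at most $\delta/K$. ∎

### B.3 Proof of Theorem 3.3 (Necessity)

Constants in this proof may depend on $m$. We let sampling continue after the stopping time $\tau$.

**A tied bandit.** As in Farrell [1964], we work on the boundary between two answers. Arm 1 has mean $(\frac12,\dots,\frac12)$, and arm 2 has mean $(\frac12,\frac14,\dots,\frac14)$. An observation is the mean plus $Y/8$. The coordinates of $Y$ are independent, standard normal in the Gaussian models and uniform on $\{\pm1\}$ in the bounded model. We measure everything in the units of $Y$ and write $\mathbb P$ for this law.

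Exponentially tilting the reward of arm 1 up or down makes the answer $1$ or $2$. As the tilt vanishes, the law of any fixed number of rounds converges to $\mathbb P$ in total variation. So under $\mathbb P$, stopping with an answer other than $1$ has probability at most $\delta$, and the same holds for $2$. Thus, for every sampling rule,
$$
\mathbb P(\tau<\infty)\le2\delta.\tag{12}
$$

**A local bound on the GLR.** Let $\bar Y_j$ be the empirical mean of $Y$ for arm $j$. For small $\eta$, call a ready round *$\eta$-regular* if $\bar Y_{1,1}>0$ and, for both arms, $|\bar Y_j|\le\eta$, $n_0\le\eta N_j$, and the empirical covariance is within $\eta$ of $I$ in operator norm.

In such a round $\hat\imath_n=2$. Moreover, if $\Delta$ is the empirical mean of arm $j$ minus $\lambda$, then
$$
\operatorname{KLinf}(\hat\nu_j,\lambda)\ge\tfrac12(1-C\eta)\min\{|\Delta|^2,\eta^2\}.
$$
For Gaussians this follows from the explicit formulas. For bounded arms, take $a=\min\{1,\eta/|\Delta|\}\Delta$. The Donsker–Varadhan inequality and a Taylor expansion give
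$$
\operatorname{KLinf}\ge\mathbb E_{\hat\nu_j}\ln\big(1+a^\top(Y-\lambda)\big)\ge(1-C\eta)a^\top\Delta-\tfrac12(1+C\eta)|a|^2,
$$
and $a^\top\Delta\ge|a|^2$.

An alternative in $\neg2$ that moves no mean by $\eta$ or more must make arm 1 feasible and at least as rewarding as arm 2. Minimising the quadratic cost of doing so gives
$$
\begin{aligned}
\Lambda_n&\ge(1-C\eta)\min\big\{G_n,\tfrac12\eta^2\min(N_1,N_2)\big\},\\
G_n&=\frac{N_1}2\sum_{k=1}^m(\bar Y_{1,k})_+^2+\frac{N_1N_2}{2n}(\bar Y_{2,0}-\bar Y_{1,0})_+^2.
\end{aligned}\tag{13}
$$

**Part (a).** We use the law of the iterated logarithm (LIL) and the following consequence of Darling and Erdős [1956]. For partial sums $\Sigma_k$ of i.i.d. variables with mean zero, variance one and finite third moment,
$$
\frac{\max_{k\le t}\Sigma_k/\sqrt k}{\sqrt{2\ln\ln t}}\to1\quad\text{in probability}.
$$

Fix a small $\eta$ and a large $t_0$. Pull arm 1 until the first count $t_1\ge t_0$ at which $\sqrt{t_1}\,\bar Y_{1,1}\ge\sqrt{2(1-\eta)L}$, where $L=\ln\ln t_1$. This count is finite by the LIL. Then pull arm 2 forever. Let $t_2$ be its first count with $\sqrt{t_2}\,\bar Y_{2,0}\ge\sqrt{2(1-\eta)L}$, and consider round $n=t_1+t_2$.

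Let $t_0\to\infty$. The samples of arm 2 are independent of $t_1$, so $t_2\le\sqrt{t_1}$ with probability tending to one. Both counts tend to infinity. By the strong law, the round is $\eta$-regular with probability tending to one, and $\bar Y_{2,0}\to0$. The latter implies $t_2/L\to\infty$. By the LIL, $\bar Y_{1,0}=O(\sqrt{L/t_1})$, which is $o(\bar Y_{2,0})$ when $t_2\le\sqrt{t_1}$.

Each of the two terms of $G_n$ is therefore at least $(1-\eta-o(1))L$. By (13), with probability tending to one,
$$
\Lambda_n\ge(1-C\eta)(2-3\eta)\ln\ln n.
$$
If (a) failed, a small $\eta$ and a large $t_0$ would make $\mathbb P(\tau<\infty)$ exceed $2\delta$. This contradicts (12).

**Part (b).** Put $x=\ln\frac1\delta$ and $B=\max\{x,\max_{n\le x^5}\beta'(\delta,n)\}$. We may assume $B\le2x$. Set
$$
N=x^4,\qquad h=x^{-3/2},\qquad\eta=x^{-4/3},\qquad\epsilon=\frac1{6(m+1)},
$$
so that $Nh^2=x$. Call $[\epsilon N,N/\epsilon]$ the *window*. It lies below $x^5$ for large $x$.

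Let $W_n=N_1\bar Y_{1,0}+N_2\bar Y_{2,0}$ be the sum of all reward coordinates seen so far. The sampling rule pulls arm 1 when $W_n>0$ and arm 2 otherwise.

For $\theta\in[h,2h]^{m+2}$, define $\mathbb P_\theta$ by exponential tilting. Tilt the reward of arm 1 by $-\theta_0$, its costs by $\theta_1,\dots,\theta_m$, and the reward of arm 2 by $\theta_{m+1}$. Let $\mathbb Q$ be the uniform mixture of the $\mathbb P_\theta$.

With $\mathbb P_\theta$-probability tending to one, uniformly in $\theta$, the following hold up to time $N/\epsilon$.

- Every observation satisfies $|Y|\le\ln N$.
- For each arm, all centred partial sums of the coordinates, and of their pairwise products, are at most $x^{1/4}\sqrt N=o(hN)$ in absolute value. This is Kolmogorov's inequality.
- $|W_n|\le\sqrt N$. Indeed, the cumulant function of a coordinate is even and increasing on $[0,\infty)$, and $|h-\theta_k|\le\theta_k$. So $e^{hW}$ is a supermartingale while $W>0$, and $e^{-hW}$ is one while $W\le0$. An excursion starting within $\ln N$ of zero reaches size $\sqrt N$ with probability at most $e^{-\sqrt x+o(1)}$. There are at most $N/\epsilon$ excursions.

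On this event, throughout the window, $N_1\theta_0-N_2\theta_{m+1}=o(hN)$. Hence $N_1,N_2\ge n/4$. Each tilted coordinate has empirical mean $1+o(1)$ times its tilt, and the round is $\eta$-regular. Put $H_n=\frac12(N_1|\bar Y_1|^2+N_2\bar Y_{2,0}^2)$. Then
$$
\tfrac13nh^2\le H_n\le3(m+1)nh^2,\qquad G_n=H_n-\frac{W_n^2}{2n}\ge H_n-\frac1{2\epsilon}.
$$
Since $\eta x\to0$ and $\eta^2N/x\to\infty$, (13) gives $\Lambda_n\ge H_n-C_1$ in the window, for a constant $C_1$.

Across the window, $H_n$ moves from below $x$ to above $3x$, in steps of size $O(h\ln N)=o(1)$. Let $T$ be the first round in the window with $H_T\ge B+C_1$. The event
$$
A=\{T\text{ exists},\ \tau\le T,\ H_T\le B+C_1+1,\ \min_jN_j(T)\ge\epsilon N/4\}
$$
is determined at time $T$, and $\mathbb Q(A)\to1$.

The cumulant function of a coordinate is at least $\theta^2/2-\theta^4$, and $Nh^4\to0$. Extending the mixture integral to $\mathbb R^{m+2}$ bounds the likelihood ratio at time $T$, on $A$, by
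$$
\frac{d\mathbb Q}{d\mathbb P}\le C(h\sqrt N)^{-(m+2)}e^{H_T}\le C'x^{-(m+2)/2}e^B.
$$
By (12), $2e^{-x}\ge\mathbb P(A)\ge\mathbb Q(A)\,x^{(m+2)/2}e^{-B}/C'$. Thus $B\ge x+\frac{m+2}2\ln x-O(1)$, which proves (b). ∎

### B.4 Proof of Theorem 3.4 (Asymptotic optimality)

Correctness is Theorem 3.2, the running time follows from Proposition 2.1, and the lower bound is Theorem 2.1. For the upper bound we follow Garivier and Kaufmann [2016]. As in Degenne and Koolen [2019], concavity removes any need for unique optimal weights.

We measure closeness of Gaussian arms through their parameters, and closeness of bounded arms in the Wasserstein-1 distance.

**Proposition B.1.** *As $\hat{\boldsymbol\nu}\to\boldsymbol\nu$, we have $\sup_{w\in\triangle_K}|D_a(\hat{\boldsymbol\nu},w)-D_a(\boldsymbol\nu,w)|\to0$.*

*Proof.* For fixed covariance, $\sqrt{D_a}$ is a weighted distance to a fixed set. It is Lipschitz in the means, and bounded at $\boldsymbol\nu$, uniformly in $w$.

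For unknown covariance, $y\mapsto\ell(y^2)$ is Lipschitz, and $\ell(cy)\le\ell(y)+\frac12\ln c$ for $c\ge1$. So (3) is continuous in $\nu$, uniformly in $\lambda$.

For bounded arms, couple $X\sim\nu$ and $\hat X\sim\hat\nu$ with $\mathbb E|X-\hat X|\le\eta^2$. Given an alternative $\nu'$, let $f$ be the density of its absolutely continuous part with respect to $\nu$, and put $\bar f=\min\{f,1/\eta\}$. Define the probability measure
$$
\hat\nu'=\mathbb E[\bar f(X)\delta_{\hat X}]+(\nu'-\bar f\nu).
$$
Its mean is within $\eta$ of that of $\nu'$. By Jensen's inequality,
$$
\operatorname{KL}(\hat\nu\|\hat\nu')\le-\mathbb E\ln\bar f(X)=\operatorname{KL}(\nu\|\nu')+\mathbb E\big(\ln(\eta f(X))\big)_+\le\operatorname{KL}(\nu\|\nu')+\eta.
$$
Do this for every arm and apply the repair step of A.2. This gives $D_a(\hat{\boldsymbol\nu},w)\le D_a(\boldsymbol\nu,w)+\eta+4\eta/\underline\gamma$. The reverse inequality follows by symmetry. ∎

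Write $D=D_{i^*}$ and $D^*=1/T^*(\boldsymbol\nu)>0$, and fix $0<\varepsilon<D^*/5$. Since $D^*>0$, the means of $\boldsymbol\nu$ lie outside the closed set $\neg i^*$. Choose neighbourhoods of the arms on which the answer remains $i^*$ and the supremum in Proposition B.1 is at most $\varepsilon$.

The tracking errors $N_j(n)-\sum_{s\le n}\tilde w_{s,j}$ sum to zero. By induction each is at most $1$, because the quantity minimised by the sampling rule is negative at the pulled arm. Hence
$$
N_j(n)\ge\sum_{s\le n}\tilde w_{s,j}-K\ge\sqrt n/K-K.\tag{14}
$$

Let $\mathcal E_n$ be the event that, for every arm and every $t\ge n^{1/4}/K-K$, the estimate from its first $t$ samples lies in its neighbourhood. For a single $t$, the failure probability is exponentially small in $t$. For Gaussians this is the Chernoff bound on first and second moments. For bounded arms it is Hoeffding's inequality on the cells of a fine grid. Thus $\sum_n\mathbb P(\mathcal E_n^c)<\infty$.

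On $\mathcal E_n$, for large $n$ and $\sqrt n+1\le s\le n$, Proposition 2.1 gives
$$
D(\hat{\boldsymbol\nu}(n),w_s)\ge(1-1/s)(D^*-\varepsilon)-2/s-2\varepsilon.
$$
For large $n$, (14) also gives
$$
N_j(n)-n_0\ge(1-n^{-1/4})\sum_{\sqrt n+1\le s\le n}w_{s,j}.
$$
By monotonicity, homogeneity and superadditivity of $D$, there is an $n_1$, independent of $\delta$, such that $\tilde\Lambda_n\ge n(D^*-4\varepsilon)$ on $\mathcal E_n$ for all $n\ge n_1$.

Finally, (4) gives $\beta(\delta,n)\le(1+\varepsilon)\ln\frac1\delta+\varepsilon n+C_\varepsilon$. Therefore
$$
\mathbb E_{\boldsymbol\nu}[\tau_\delta]\le n_1+1+\frac{(1+\varepsilon)\ln\frac1\delta+C_\varepsilon}{D^*-5\varepsilon}+\sum_{n\ge n_1}\mathbb P(\mathcal E_n^c).
$$
Divide by $\ln\frac1\delta$, let $\delta\to0$, and then let $\varepsilon\to0$. ∎
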